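\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,dsfont}
\usepackage[mathscr]{euscript}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\sH}{\mathscr{H}}
\newcommand{\sX}{\mathscr{X}}
\newcommand{\sY}{\mathscr{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\tphi}{\tilde{\phi}}
\newcommand{\Hlin}{\sH_{\mathrm{lin}}}
\newcommand{\Hrelu}{\sH_{\mathrm{relu}}}
\newcommand{\HNN}{\sH_{\mathrm{NN}}}
\newcommand{\Hall}{\sH_{\mathrm{all}}}

\title{An Exact Calibration and Consistency Analysis\\ for Adversarial Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

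\begin{document}
\maketitle

\begin{abstract}
Awasthi, Mao, Mohri and Zhong proved that the supremum-based $\rho$-margin loss is \emph{$\sH$-calibrated} for the adversarial $0/1$ loss when the hypothesis set $\sH$ is symmetric. We replace symmetry by a necessary and sufficient condition, and we extend the result from calibration to \emph{$\sH$-consistency}. Under a connectivity assumption that standard hypothesis sets satisfy, the loss is $\sH$-consistent for all distributions if and only if all robustly separable distributions have the same optimal margin after truncation at $\rho$. Consistency then forces a linear excess risk bound, whose best constant we determine. Calibration is the one-point case and requires no assumption on $\sH$. For a broad family of convex hypothesis sets, we also show that a $\rho$-margin loss is consistent whenever any continuous supremum-based loss is. Finally, we determine the calibrated monotone losses for linear models and bias-free norm-bounded ReLU networks.
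\end{abstract}

\section{Introduction}

An accurate classifier can often be made to fail by a very small change to its input \citep{szegedy}. The \emph{adversarial $0/1$ loss} accounts for this by counting an example as correct only when a whole ball around it is correctly classified. In practice this loss is replaced by a surrogate, which is minimized over a hypothesis set $\sH$ \citep{madry}. The surrogate is \emph{$\sH$-consistent} if doing so minimizes the adversarial $0/1$ risk over $\sH$ for every distribution. It is \emph{$\sH$-calibrated} if this holds for distributions with a single input point.

\citet{bao} began the study of adversarial calibration with linear models. \citet{AFMMZ} treated further hypothesis sets, and showed that continuous margin-based losses and their monotone supremum-based versions are inconsistent for unit-norm linear models. Our starting point is the work of \citet{AMMZ}. Its most general positive result, Theorem~17, states that the supremum-based $\rho$-margin loss is $\sH$-calibrated for every symmetric $\sH$. That theorem leaves three questions open. First, which hypothesis sets beyond the symmetric ones have this property? Second, for which of them is the loss consistent? The consistency statement in that paper concerns only realizable distributions, and Proposition~\ref{prop:counter} below shows that it needs a stronger hypothesis. Third, can another loss succeed where this one fails?

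Later work went in two directions. For the set of all measurable functions, \citet{meunier} gave necessary conditions and sufficient conditions for calibration. \citet{FNW} characterized the consistent supremum-based losses in that setting and proved a linear bound for the $\rho$-margin loss, which \citet{frank} extended to the other consistent losses. These papers break ties at $f=0$ differently from us, and their consistency proofs use a duality theory for the set of all measurable functions. For restricted hypothesis sets, \citet{bounds,multi} and \citet{MMZ} proved \emph{$\sH$-consistency bounds} for adversarial $\rho$-margin losses. These bounds contain additive minimizability gaps, which need not vanish, so they do not decide whether the loss is $\sH$-consistent. We know of no earlier characterization of the hypothesis sets for which it is calibrated or consistent.

\medskip
\noindent\textbf{Our Contributions.}
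Our main result is Theorem~\ref{thm:main}. It applies to an arbitrary hypothesis set and to any set $S$ of inputs satisfying a connectivity condition. It states that the supremum-based $\rho$-margin loss is consistent for all distributions with inputs in $S$ exactly when the truncated optimal robust margin is the same for all separable distributions with inputs in $S$. In that case a sharp linear bound holds, with no realizability assumption and no minimizability gap. Otherwise, there is a distribution on which every minimizing sequence of the surrogate fails. Theorem~17 of \citet{AMMZ} is the sufficiency direction in the case where $S$ is a point and $\sH$ is symmetric. For a single point and arbitrary $\sH$, we obtain a characterization of calibration (Theorem~\ref{thm:cal}).

Sufficiency in Theorem~\ref{thm:main} is elementary. Necessity rests on a new argument, which moves all the mass of a distribution onto one example through a sequence of exchanges between conflicting examples.

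The other results address the choice of loss. The losses covered by Theorem~\ref{thm:main} are, up to scale, the only continuous monotone ones whose supremum-based versions are calibrated for all symmetric sets (Corollary~\ref{cor:plateau}). On the convex sets of Theorem~\ref{thm:convex}, no continuous supremum-based loss is consistent unless a $\rho$-margin loss is. Theorem~\ref{thm:equi} extends the inconsistency result of \citet{AFMMZ} from linear models to general Lipschitz classes. Theorems~\ref{thm:zero} and~\ref{thm:relu} turn the negative result for convex losses in \citep[Theorem~11]{AMMZ} into exact criteria. Theorem~\ref{thm:margin} removes quasi-concavity from \citep[Theorem~13]{AMMZ} and extends that result to ReLU networks.

\section{Preliminaries}

Our notation follows \citet{AMMZ}. The input space $\sX$ is the closed Euclidean unit ball of $\Rset^d$, and $\sY=\{-1,+1\}$. A hypothesis set $\sH$ is a nonempty set of Borel functions from $\Rset^d$ to $\Rset$. For a non-negative loss $\ell$ and a Borel distribution $P$ on $\sX\times\sY$, write
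\[
\cR_\ell(f)=\mathbb{E}_{(\bx,y)\sim P}[\ell(f,\bx,y)],\qquad
\cR^*_{\ell,\sH}=\inf_{f\in\sH}\cR_\ell(f).
\]
A sequence $(f_n)$ in $\sH$ is \emph{minimizing for $\ell$} if $\cR_\ell(f_n)\to\cR^*_{\ell,\sH}$.

\begin{definition}[$\sH$-Consistency]
Let $S\subseteq\sX$ be a Borel set. A loss $\ell_1$ is \emph{$\sH$-consistent on $S$} with respect to $\ell_2$ if, for each distribution on $S\times\sY$, every minimizing sequence for $\ell_1$ is minimizing for $\ell_2$. We omit ``on $S$'' when $S=\sX$.
\end{definition}

The \emph{inner risk} is $\cC_\ell(f,\bx,\eta)=\eta\,\ell(f,\bx,+1)+(1-\eta)\,\ell(f,\bx,-1)$. Its infimum over $f\in\sH$ is denoted by $\cC^*_{\ell,\sH}(\bx,\eta)$.

\begin{definition}[$\sH$-Calibration; \citealp{steinwart}]
A loss $\ell_1$ is \emph{$\sH$-calibrated at $\bx$} with respect to $\ell_2$ if each $\eta\in[0,1]$ and $\epsilon>0$ admit a $\delta>0$ such that, for $f\in\sH$,
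\[
\cC_{\ell_1}(f,\bx,\eta)<\cC^*_{\ell_1,\sH}(\bx,\eta)+\delta
\implies
\cC_{\ell_2}(f,\bx,\eta)<\cC^*_{\ell_2,\sH}(\bx,\eta)+\epsilon.
\]
It is \emph{$\sH$-calibrated} if this holds at every $\bx\in\sX$.
\end{definition}

Restating this condition with sequences shows that calibration at $\bx$ is the same as consistency on $\{\bx\}$.

\section{Adversarially Robust Classification}

Fix a radius $\gamma\in(0,1)$. For a hypothesis $f$, define the robust margin at an example $z=(\bx,y)$ and the set of robustly classified examples by
\[
m_f(z)=\inf_{\|\bx'-\bx\|\le\gamma}yf(\bx'),\qquad
A_f=\{z\in\sX\times\sY: m_f(z)>0\}.
\]
Each set $\{m_f<t\}$ is a projection of a Borel set, so $m_f$ is universally measurable. The adversarial $0/1$ loss is $\ell_\gamma(f,z)=\mathds{1}_{m_f(z)\le0}$, and hence $\cR_{\ell_\gamma}(f)=1-P(A_f)$. \emph{From now on, calibration and consistency are with respect to $\ell_\gamma$.}

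A function $\phi\colon\Rset\to\Rset_+$ defines the \emph{margin-based} loss $\phi(yf(\bx))$ and the \emph{supremum-based} loss
\[
\tphi(f,\bx,y)=\sup_{\|\bx'-\bx\|\le\gamma}\phi(yf(\bx')).
\]
If $\phi$ is continuous and non-increasing, then $\tphi(f,z)=\phi(m_f(z))$, where $\phi(\pm\infty)$ denote the limits of $\phi$.

\begin{definition}[Plateau loss]
A \emph{plateau loss} is a continuous non-increasing function $\phi\colon\Rset\to[0,1]$ with $\phi(t)=1$ for $t\le0$ and $\phi(t)<1$ for $t>0$.
\end{definition}

The main example is the $\rho$-margin loss $\phi_\rho(t)=\min\{1,\max\{0,1-t/\rho\}\}$, for $\rho>0$.

Let $M(z)=\sup_{f\in\sH}m_f(z)$. We call $z$ \emph{classifiable} if $M(z)>0$. As in \citep{AMMZ}, a point $\bx$ is \emph{distinguishing} if both $(\bx,+1)$ and $(\bx,-1)$ are classifiable. The next definition extends $M$ from examples to distributions.

\begin{definition}[Optimal robust margin]
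A distribution $Q$ is \emph{separable} if $Q(A_f)=1$ for some $f\in\sH$. Its \emph{optimal robust margin} is then
\[
\mu_\sH(Q)=\sup\Big\{t\ge0:\ \inf_{f\in\sH}Q(m_f\le t)=0\Big\}\in[0,\infty].
\]
\end{definition}

If $Q$ has finite support $\{z_1,\dots,z_k\}$, this is the usual maximum margin $\sup_f\min_i m_f(z_i)$. In particular, $\mu_\sH(\delta_z)=M(z)$ for classifiable $z$.

Two examples $(\bx,y)$ and $(\bx',y')$ \emph{conflict} if $y\ne y'$ and $\|\bx-\bx'\|<2\gamma$. Their perturbation balls then intersect, so no set $A_f$ contains both.

\begin{definition}[Linked set]
A Borel set $S\subseteq\sX$ is \emph{linked} for $\sH$ if the graph whose vertices are the classifiable examples in $S\times\sY$, and whose edges are the conflicts, is nonempty and connected.
\end{definition}

A single point with a classifiable label is always linked. A set $S$ is also linked if its distinguishing points form a nonempty connected set and no other point of $S$ has a classifiable label. Indeed, two points of a connected set are joined by a finite chain in that set with steps shorter than $2\gamma$. Thus $\sX$ is linked whenever $\sH$ contains a positive and a negative constant. It is also linked for the hypothesis sets of \citet{AMMZ}:
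\begin{itemize}
\item $\Hlin=\{\bx\mapsto\bw\cdot\bx:\|\bw\|=1\}$ and $\HNN=\{\bx\mapsto\sum_{j=1}^n u_j(\bw_j\cdot\bx)_+:\|\mathbf u\|_1\le\Lambda,\ \|\bw_j\|\le W\}$, for $d\ge2$. Here $\bx$ is distinguishing if $\|\bx\|>\gamma$ and has no classifiable label otherwise.
\item $\sH_g=\{\bx\mapsto g(\bw\cdot\bx)+b:\|\bw\|=1,\ |b|\le G\}$, for $g$ non-decreasing and $G>\max\{g(\gamma),-g(-\gamma)\}$. Every point is distinguishing. We write $\Hrelu$ when $g=(\cdot)_+$.
\item $\Hall$, the set of all Borel functions.
\end{itemize}

Finally, we call $\sH$ a \emph{ReLU class with constant $L\in(0,\infty)$} if it is symmetric ($\sH=-\sH$), its members are positively homogeneous and $L$-Lipschitz, and it contains $\bx\mapsto a(\bw\cdot\bx)_+$ whenever $\|\bw\|=1$ and $0\le a\le L$. One example is $\HNN$, with $L=\Lambda W$. Another is the set of bias-free ReLU networks of any fixed depth with a spectral norm bound on each layer, where $L$ is the product of the bounds.

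\section{$\sH$-Calibration Analysis}

\subsection{Negative results}

\subsubsection{Hypothesis sets containing zero}

The known obstructions to adversarial calibration arise at $\eta=1/2$ \citep{bao,AMMZ,meunier}. The following criterion shows that, when $0\in\sH$, this value of $\eta$ contains all the relevant information at distinguishing points. For a classifiable example $(\bx,y)$ and $\lambda>0$, let
\[
T_\lambda(\bx,y)=\inf_{f\in\sH:\ m_f(\bx,y)>0}\big\{\tphi(f,\bx,y)+\lambda\,\tphi(f,\bx,-y)\big\}-(1+\lambda)\phi(0).
\]

\begin{theorem}\label{thm:zero}
Let $\phi$ be continuous and non-increasing. Assume that $0\in\sH$ and that $\tphi$ is finite on $\sH$. Then $\tphi$ is $\sH$-calibrated if and only if both of the following hold:
\begin{enumerate}
\item $T_1(\bx,+1)=T_1(\bx,-1)<0$ at every distinguishing $\bx$;
\item $T_\lambda(\bx,y)<0$ for all $\lambda>0$ whenever $(\bx,y)$ is classifiable and $(\bx,-y)$ is not.
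\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:cal}. If $\phi(t)+\phi(-t)\ge2\phi(0)$ for all $t$, then $T_1\ge0$. This recovers the negative results for convex losses \citep{AMMZ} and the sigmoid loss \citep{bounds}. It also shows why plateau losses are the natural family for our main theorem.

\begin{corollary}\label{cor:plateau}
Let $\phi$ be continuous and non-increasing. Then $\tphi$ is $\sH$-calibrated for every symmetric $\sH$ if and only if $\phi$ is a positive multiple of a plateau loss.
\end{corollary}

\begin{proof}
Sufficiency follows from Theorem~\ref{thm:cal} below. For necessity, let $0<t\le s$, and let $f$ be an affine function with range $[t,s]$ on the ball of radius $\gamma$ about the origin. Theorem~\ref{thm:zero} with $\sH=\{0,f,-f\}$ gives $\phi(t)+\phi(-s)<2\phi(0)$. Letting $t\to0$ and using monotonicity gives $\phi(-s)=\phi(0)$. The same inequality then gives $0\le\phi(t)<\phi(0)$.
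\end{proof}

\subsubsection{ReLU networks}

For ReLU classes, the criterion becomes a local condition on $\phi$ that does not depend on the depth, the width, $L$ or $\gamma$.

\begin{theorem}\label{thm:relu}
Let $\sH$ be a ReLU class and let $\phi$ be continuous and non-increasing. Then $\tphi$ is $\sH$-calibrated if and only if, for every $K\ge1$, there are arbitrarily small $t>0$ with
\begin{equation}\label{eq:relu}
\phi(t)+\phi(-Kt)<2\phi(0).
\end{equation}
In particular, $\tphi$ is not $\sH$-calibrated if $\phi$ has a nonzero derivative at $0$ or is real analytic at $0$.
\end{theorem}

The proof is in Appendix~\ref{app:cal}. For example, the shifted sigmoid loss is consistent over all measurable functions \citep{FNW}, but it is not even calibrated for $\HNN$.

\subsection{Positive results}

\subsubsection{Margin-based losses}

\begin{theorem}\label{thm:margin}
Let $d\ge2$. Let $\sH$ be a ReLU class with constant $L$, or $\Hlin$ with $L=1$. Let $\phi$ be non-increasing, and put $\psi(t)=\phi(t)+\phi(-t)$. The margin-based loss $\phi$ is $\sH$-calibrated if and only if
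\begin{equation}\label{eq:margin}
\inf_{L\gamma<t\le Lr}\psi(t)<\inf_{0\le t\le L\gamma}\psi(t)\qquad\text{for every }r\in(\gamma,1].
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:cal}. Theorem~13 of \citet{AMMZ} treats $\Hlin$ and assumes in addition that $\phi$ is bounded, continuous and quasi-concave even, with $\phi(-t)>\phi(t)$ on $(\gamma,1]$. In that case $\psi$ is non-increasing on $\Rset_+$, and \eqref{eq:margin} reduces to their condition $\psi(r)<\psi(\gamma)$.

\subsubsection{Supremum-based margin losses}

We now determine all hypothesis sets for which the conclusion of \citep[Theorem~17]{AMMZ} holds.

\begin{theorem}\label{thm:cal}
Let $\sH$ be any hypothesis set and $\phi$ a plateau loss. Then $\tphi$ is $\sH$-calibrated if and only if $\phi(M(\bx,+1))=\phi(M(\bx,-1))$ at every distinguishing $\bx$. For $\phi=\phi_\rho$, this condition reads
\[
\min\{\rho,M(\bx,+1)\}=\min\{\rho,M(\bx,-1)\}.
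\]
\end{theorem}

This is the one-point case of Theorem~\ref{thm:main}; see Appendix~\ref{app:main}. A symmetric set has $M(\bx,+1)=M(\bx,-1)$, so it always qualifies. Generalized linear models need not be symmetric. For them, $M(\bx,+1)=G+g(\|\bx\|-\gamma)$ and $M(\bx,-1)=G-g(\gamma-\|\bx\|)$, which makes the condition explicit.

\begin{corollary}
Let $G>\gamma$. Then $\tphi_\rho$ is $\Hrelu$-calibrated if and only if $\rho\le G-\gamma$.
\end{corollary}

\begin{proof}
Both margins are at least $G-\gamma$ everywhere. At the origin they equal $G$ and $G-\gamma$.
\end{proof}

\section{$\sH$-consistency}

Theorem~\ref{thm:cal} compares the margins of two labels at one point. Our main theorem shows that consistency requires the same equality across all separable distributions.

\begin{theorem}[Main theorem]\label{thm:main}
Let $\sH$ be any hypothesis set, let $\phi$ be a plateau loss, and let $S$ be linked for $\sH$. The following are equivalent.
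\begin{enumerate}
\item[(a)] $\tphi$ is $\sH$-consistent on $S$.
\item[(b)] For each distribution on $S\times\sY$, at least one minimizing sequence for $\tphi$ is minimizing for $\ell_\gamma$.
\item[(c)] There is $c>0$ such that $\phi(\mu_\sH(Q))=1-c$ for every separable distribution $Q$ on $S\times\sY$.
\item[(d)] There is $c>0$ such that, for every distribution on $S\times\sY$ and every $f\in\sH$,
\begin{equation}\label{eq:bound}
\cR_{\ell_\gamma}(f)-\cR^*_{\ell_\gamma,\sH}\le\frac1c\Big(\cR_{\tphi}(f)-\cR^*_{\tphi,\sH}\Big).
\end{equation}
\end{enumerate}
The constant in (c) is valid in (d), and it is the largest valid constant if $S$ contains a distinguishing point. The implication from (c) to (d) also holds when $S$ is not linked.
\end{theorem}

The proof is in Appendix~\ref{app:main}. For the $\rho$-margin loss, (c) says that $\min\{\rho,\mu_\sH(Q)\}$ has the same value $\tau$ for all separable $Q$, and then $c=\tau/\rho$. The equivalence with (d) shows that consistency never holds with only a slower than linear rate. The equivalence with (b) shows that inconsistency cannot be repaired by choosing among the minimizing sequences.

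Necessity comes from the following exchange. Add mass at an example $v$ until it is almost worthwhile to classify $v$. A consistent surrogate must still give up $v$, so a plateau loss gains nothing from the new mass. We may then delete the examples that conflict with $v$, at almost no cost in optimal robust accuracy. Repeating this along the conflict graph moves all the mass to a single example.

\medskip
\noindent\textbf{Examples.}
If $\sH$ is closed under positive scaling, then $\mu_\sH(Q)=\infty$ for every separable $Q$, and $\tphi_\rho$ satisfies \eqref{eq:bound} with $c=1$. Such scaling arguments are familiar from \citet{LS}, and for $\Hall$ this bound is the counterpart of the one in \citep{FNW}. If the outputs of such a set are clipped to $[-B,B]$, then $\mu_\sH(Q)=B$ and $c=\min\{1,B/\rho\}$.

Next, let $\sH=\{f\in\Hall:|f|\le\beta\}$ for a continuous function $\beta>0$. This set is symmetric, so $\tphi_\rho$ is calibrated. Here $M(\bx,y)$ is the minimum of $\beta$ on the ball around $\bx$, and $\beta\operatorname{sign}(f)$ attains this margin on all of $A_f$. Hence $\tphi_\rho$ is consistent exactly when $\min\{\rho,M\}$ is constant. This example also shows that linkedness cannot be dropped. If $S$ consists of two points at distance more than $2\gamma$, the values on their balls can be chosen independently, and consistency on $S$ holds for every $\beta$.

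\medskip
\noindent\textbf{Extensions.}
The proof uses the geometry only through two facts: the examples conflicting with a given one form an open set, and no $A_f$ contains a conflict. It therefore applies unchanged to any norm, and to any finite label set with $m_f(\bx,y)=\inf_{\|\bx'-\bx\|\le\gamma}[f(\bx',y)-\max_{y'\ne y}f(\bx',y')]$. It also remains valid if all distributions in (a)--(d) are required to have finite support.

\medskip
When the margin condition fails for every $\rho$, one might look for a different loss. For convex hypothesis sets, the next theorem rules out all continuous supremum-based losses, including unbounded and non-monotone ones.

\begin{theorem}\label{thm:convex}
Let $\sH$ be a convex set of continuous functions with $0\in\sH$, and let $S$ be a nonempty compact set of distinguishing points. Let $\mu_*$ be the infimum of $\mu_\sH(Q)$ over separable distributions $Q$ on $S\times\sY$. The following are equivalent.
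\begin{enumerate}
\item[(a)] $\tphi$ is $\sH$-consistent on $S$ for some continuous $\phi\colon\Rset\to\Rset_+$.
\item[(b)] $\mu_*>0$.
\item[(c)] $\tphi_\rho$ is $\sH$-consistent on $S$ for some $\rho>0$.
\end{enumerate}
In that case, $\tphi_\rho$ satisfies \eqref{eq:bound} with $c=1$ for every $\rho\le\mu_*$.
\end{theorem}

The proof, in Appendix~\ref{app:convex}, extracts a weak margin guarantee from consistency and amplifies it by the boosting argument of \citet{SFBL}.

For Lipschitz classes, the obstruction does not depend on convexity or on the form of the loss. Call a finite loss $\ell$ \emph{equicontinuous on $\sH$} if $\sup_{f\in\sH}|\ell(f,\bx_n,y)-\ell(f,\bx,y)|\to0$ for both labels whenever $\bx_n\to\bx$ in $\sX$.

\begin{theorem}\label{thm:equi}
Let $\sH$ consist of continuous functions, and let $S$ be a connected Borel set of distinguishing points. Suppose that some $A_f$, with $f\in\sH$, contains examples $(\bx_+,+1)$ and $(\bx_-,-1)$ with $\bx_\pm\in S$. Then no loss that is equicontinuous on $\sH$ is $\sH$-consistent on $S$.

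In particular, let $d\ge2$ and let $\phi$ be continuous. Then neither $\phi$ nor $\tphi$ is consistent for $\Hlin$, for $\Hrelu$ with $\gamma<G<\infty$, or for $\HNN$ with $n\ge2$ and $0<\Lambda,W<\infty$.
\end{theorem}

The result for $\Hlin$, with $\phi$ non-increasing in the supremum-based case, is due to \citet{AFMMZ}.

Finally, Theorem~22 of \citet{AMMZ} asserts that, for symmetric $\sH$, the loss $\tphi_\rho$ is consistent for every distribution such that $\cR^*_{\ell_\gamma,\sH}=0$ and some $f^*\in\sH$ attains $\cR^*_{\phi_\rho,\Hall}$. These hypotheses allow an arbitrarily small robust margin, and they do not suffice.

\begin{proposition}\label{prop:counter}
Let $d=2$, $\sH=\Hlin$, $0<\rho\le\gamma$ and $p\in(0,1)$. There are a distribution and an $f^*\in\sH$ with $\cR_{\ell_\gamma}(f^*)=\cR_{\phi_\rho}(f^*)=0$ such that every minimizing sequence for $\tphi_\rho$ eventually has adversarial risk at least $1-p$.
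\end{proposition}

Theorem~\ref{thm:equi} and Proposition~\ref{prop:counter} are proved in Appendix~\ref{app:equi}.

\section{Conclusion}

A single margin condition governs both calibration and consistency of the supremum-based $\rho$-margin loss. Calibration requires equal truncated margins for the two labels at each distinguishing point. On a linked set, consistency requires equal truncated margins for all separable distributions, and it then comes with a sharp linear bound. For the convex and Lipschitz classes considered here, changing the continuous supremum-based loss does not help. We have not characterized consistency of non-plateau losses on arbitrary hypothesis sets, and this remains open.

\appendix
\section{Deferred Proofs}

\subsection{Proof of Theorem~\ref{thm:zero}, Theorem~\ref{thm:relu} and Theorem~\ref{thm:margin}}\label{app:cal}

Fix $\bx$. Partition $\sH$ into the two sets $\sH_y=\{f:m_f(\bx,y)>0\}$, for $y\in\sY$, and the remainder $\sH_0$. The inner $\ell_\gamma$-risk equals $1-\eta$ on $\sH_{+1}$, $\eta$ on $\sH_{-1}$, and $1$ on $\sH_0$. It takes finitely many values, so a finite loss $\ell$ is calibrated at $\bx$ if and only if, for every $\eta$,
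\begin{equation}\label{eq:test}
\inf\big\{\cC_\ell(f,\bx,\eta):\ f\in\sH,\ \cC_{\ell_\gamma}(f,\bx,\eta)>\cC^*_{\ell_\gamma,\sH}(\bx,\eta)\big\}>\cC^*_{\ell,\sH}(\bx,\eta),
\end{equation}
where $\inf\emptyset=\infty$. This is the reduction used by \citet{AMMZ}. If $\bx$ has no classifiable label, \eqref{eq:test} holds trivially. If $\bx$ is distinguishing, the infimum is over $\sH_0$ for $\eta=1/2$, over $\sH\setminus\sH_{+1}$ for $\eta>1/2$, and over $\sH\setminus\sH_{-1}$ for $\eta<1/2$.

Write $\sigma(f)=\ell(f,\bx,+1)+\ell(f,\bx,-1)$ and $\sigma^*=\inf_{f\in\sH}\sigma(f)$.

\begin{lemma}\label{lem:tie}
Let $\bx$ be distinguishing and let $\ell$ be finite. Suppose that $\theta\in\Rset$ and $\Delta>0$ satisfy:
\begin{enumerate}
\item[(i)] $\sigma\ge\sigma^*+\Delta$ on $\sH_0$;
\item[(ii)] for each $y$, $\ell(f,\bx,y)\ge\theta$ for all $f\in\sH\setminus\sH_y$;
\item[(iii)] for each $y$, there are $f_n\in\sH$ with $\sigma(f_n)\to\sigma^*$ and $\limsup_n\ell(f_n,\bx,y)\le\theta-\Delta$.
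\end{enumerate}
Then $\ell$ is $\sH$-calibrated at $\bx$.
\end{lemma}

\begin{proof}
For $\eta=1/2$, \eqref{eq:test} follows from (i). For $\eta>1/2$, write
\[
\cC_\ell(f,\bx,\eta)=(2\eta-1)\,\ell(f,\bx,+1)+(1-\eta)\,\sigma(f).
\]
By (ii), this is at least $(2\eta-1)\theta+(1-\eta)\sigma^*$ outside $\sH_{+1}$. By (iii), its infimum over $\sH$ is smaller than that value by at least $(2\eta-1)\Delta$. For $\eta<1/2$, exchange the labels.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:zero}]
Take $\ell=\tphi$. Since $\phi$ is non-increasing,
\begin{equation}\label{eq:order}
\tphi(f,\bx,y)\ge\phi(0)\qquad\text{for }f\notin\sH_y.
\end{equation}
As $0\in\sH_0$, the infimum of the inner risk over $\sH_0$ is $\phi(0)$ for every $\eta$.

Suppose that $\bx$ is distinguishing and that $\tphi$ is calibrated at $\bx$. At $\eta=1/2$, \eqref{eq:test} gives $\min_yT_1(\bx,y)<0$. The functions $F_y(\eta)=\inf_{f\in\sH_y}\cC_{\tphi}(f,\bx,\eta)$ are finite and concave on $[0,1]$, hence continuous at $1/2$. By \eqref{eq:test}, $F_{+1}<F_{-1}$ for $\eta>1/2$ and $F_{-1}<F_{+1}$ for $\eta<1/2$. They therefore agree at $1/2$, which proves condition~1.

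Conversely, suppose that $T_1(\bx,\pm1)=-\Delta<0$. Then $\sigma^*=2\phi(0)-\Delta$, and (i) and (ii) of Lemma~\ref{lem:tie} hold with $\theta=\phi(0)$. For (iii), choose $f_n\in\sH_y$ with $\sigma(f_n)\to\sigma^*$. Applying \eqref{eq:order} to the label $-y$ gives $\tphi(f_n,\bx,y)\le\sigma(f_n)-\phi(0)$, and the right side tends to $\theta-\Delta$.

Finally, suppose that only one label, say $+1$, is classifiable at $\bx$. For $\eta=0$, \eqref{eq:test} is trivial. For $\eta>0$, it says that some $f\in\sH_{+1}$ has inner risk below $\phi(0)$. For $\eta\in(0,1)$, this is the inequality $T_\lambda(\bx,+1)<0$ with $\lambda=(1-\eta)/\eta$. For $\eta=1$, it follows from $T_1(\bx,+1)<0$ and \eqref{eq:order}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}]
Let $r=\|\bx\|$. Every hypothesis vanishes at the origin, so no label is classifiable when $r\le\gamma$. Let $r>\gamma$ and $\bw=\bx/r$. For $f\in\sH_{+1}$, we have $a=f(\bw)\in(0,L]$. The points $(r\pm\gamma)\bw$ lie in the perturbation ball, so homogeneity gives
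\[
m_f(\bx,+1)\le a(r-\gamma),\qquad m_f(\bx,-1)\le-a(r+\gamma).
\]
Both are equalities for the hypothesis $\bx'\mapsto a(\bw\cdot\bx')_+$. By symmetry, $\bx$ is distinguishing and $T_1(\bx,+1)=T_1(\bx,-1)$. Theorem~\ref{thm:zero} shows that calibration is equivalent to
\begin{equation}\label{eq:radial}
\inf_{0<a\le L}\big\{\phi(a(r-\gamma))+\phi(-a(r+\gamma))\big\}<2\phi(0)\qquad\text{for all }r\in(\gamma,1].
\end{equation}

To deduce \eqref{eq:radial} from \eqref{eq:relu}, take $K=(r+\gamma)/(r-\gamma)$, choose $t<L(r-\gamma)$ satisfying \eqref{eq:relu}, and put $a=t/(r-\gamma)$. Conversely, given $K$ and $\epsilon>0$, choose $r$ so close to $\gamma$ that $(r+\gamma)/(r-\gamma)\ge K$ and $L(r-\gamma)<\epsilon$. If $a$ witnesses \eqref{eq:radial}, then $t=a(r-\gamma)<\epsilon$ satisfies \eqref{eq:relu} by monotonicity.

In the two special cases, either $\phi$ is constant near $0$, or monotonicity gives $\phi(t)=\phi(0)-bt^k+o(|t|^k)$ with $b>0$ and $k$ odd. In the latter case, $\phi(t)+\phi(-2t)-2\phi(0)=b(2^k-1)t^k+o(t^k)$ as $t\downarrow0$. Either way, \eqref{eq:relu} fails for $K=2$ and all small $t>0$.
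\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:margin}]
Again only points with $r=\|\bx\|>\gamma$ matter, and they are distinguishing. Here $\sigma(f)=\psi(f(\bx))$. The Lipschitz bound gives $|f(\bx)|\le Lr$ on $\sH$ and $yf(\bx)\le L\gamma$ outside $\sH_y$.

Since $d\ge2$, each $s\in[0,r]$ equals $\bw\cdot\bx$ for a unit vector $\bw$. The hypothesis $\bx'\mapsto L(\bw\cdot\bx')_+$, or $\bx'\mapsto\bw\cdot\bx'$ in the linear case, takes the value $Ls$ at $\bx$ and belongs to $\sH_0$ if $s\le\gamma$. By symmetry, $f(\bx)$ ranges over exactly $[-Lr,Lr]$ on $\sH$, and over exactly $[-L\gamma,L\gamma]$ on $\sH_0$. Thus \eqref{eq:margin} is \eqref{eq:test} at $\eta=1/2$, and it is necessary.

For sufficiency, put $\Delta=\inf_{[0,L\gamma]}\psi-\sigma^*>0$ and $\theta=\phi(L\gamma)$. Then (i) and (ii) of Lemma~\ref{lem:tie} hold. For (iii), choose $t_n\in(L\gamma,Lr]$ with $\psi(t_n)\to\sigma^*$, and $f_n\in\sH$ with $yf_n(\bx)=t_n$. Since $\phi(-t_n)\ge\phi(-L\gamma)$,
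\[
\limsup_n\phi(t_n)\le\sigma^*-\phi(-L\gamma)\le\psi(L\gamma)-\Delta-\phi(-L\gamma)=\theta-\Delta.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:cal} and Theorem~\ref{thm:main}}\label{app:main}

Let $\phi$ be a plateau loss, and define the gain $\Gamma_f(z)=1-\phi(m_f(z))$. It takes values in $[0,1]$ and vanishes outside $A_f$. For a finite non-negative measure $Q$ on $S\times\sY$, put
\[
U(Q)=\sup_{f\in\sH}Q(A_f),\qquad V(Q)=\sup_{f\in\sH}\int\Gamma_f\,dQ.
\]
Both quantities are positively homogeneous and non-decreasing in $Q$. For a distribution, $U=1-\cR^*_{\ell_\gamma,\sH}$ and $V=1-\cR^*_{\tphi,\sH}$. After normalization, condition (b) of Theorem~\ref{thm:main} says that every finite measure $P$ on $S\times\sY$ admits $f_n\in\sH$ with
\begin{equation}\label{eq:weak}
\int\Gamma_{f_n}\,dP\to V(P)\qquad\text{and}\qquad P(A_{f_n})\to U(P).
\end{equation}
We write $Q|_A$ for the restriction of $Q$ to $A$.

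\begin{lemma}[One exchange]\label{lem:exchange}
Assume (b). Let $Q$ be a finite measure on $S\times\sY$, let $v\in S\times\sY$ be classifiable, and let $\epsilon>0$. There are $h\in\sH$ with $v\in A_h$ and $t\ge0$ such that $Q'=Q|_{A_h}+t\delta_v$ satisfies
\[
U(Q')\ge U(Q)-\epsilon\qquad\text{and}\qquad V(Q')\le V(Q).
\]
\end{lemma}

\begin{proof}
Let $u=\sup\{Q(A_f):f\in\sH,\ v\in A_f\}$. Choose $h$ with $v\in A_h$ and $Q(A_h)\ge u-\epsilon/2$, and set $t=\max\{0,U(Q)-u-\epsilon/2\}$. Then
\[
U(Q')\ge Q'(A_h)=Q(A_h)+t\ge U(Q)-\epsilon.
\]
If $t=0$, then $Q'\le Q$, and the second claim follows by monotonicity.

Suppose that $t>0$, and let $P=Q+t\delta_v$. Every $f$ with $v\in A_f$ satisfies
\[
P(A_f)\le u+t=U(Q)-\epsilon/2\le U(P)-\epsilon/2.
\]
Hence the sequence in \eqref{eq:weak} has $v\notin A_{f_n}$ for all large $n$. For such $n$ we have $\Gamma_{f_n}(v)=0$, so $\int\Gamma_{f_n}\,dP=\int\Gamma_{f_n}\,dQ\le V(Q)$. Therefore $V(P)\le V(Q)$. Since $Q'\le P$, this gives $V(Q')\le V(Q)$.
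\end{proof}

\begin{lemma}[Moving all mass to one example]\label{lem:sweep}
Assume (b), and let $S$ be linked. For every finite measure $Q$ on $S\times\sY$ and every classifiable $v\in S\times\sY$,
\[
V(Q)\ge V(\delta_v)\,U(Q).
\]
\end{lemma}

\begin{proof}
Let $Z$ be the set of classifiable examples in $S\times\sY$. If $Z=\{v\}$, both sides equal $V(\delta_v)Q(\{v\})$. Otherwise, every vertex of the conflict graph on $Z$ has a neighbor. Let $N(z)$ be the open set of examples that conflict with $z$. The sets $N(z)$, for $z\in Z$, cover $Z$. Since $\sX\times\sY$ is second countable, countably many of them cover $Z$.

Fix $\epsilon>0$ and choose $f\in\sH$ with $Q(A_f)\ge U(Q)-\epsilon$. Since $A_f\cap(S\times\sY)\subseteq Z$, there is a finite set $F\subseteq Z$ such that the restriction $Q_0$ of $Q$ to $A_f\cap\bigcup_{z\in F}N(z)$ has mass at least $U(Q)-2\epsilon$. Thus
\[
U(Q_0)\ge U(Q)-2\epsilon,\qquad V(Q_0)\le V(Q).
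\]

Join each element of $F$ to $v$ by a path in the conflict graph. Together with $v$, these paths form a finite connected subgraph. List its distinct vertices as $v_1,\dots,v_k$, in order of non-increasing distance to $v$ in the subgraph. Then $v_k=v$, and each $v_i$ with $i<k$ conflicts with some $v_j$ with $j>i$.

Apply Lemma~\ref{lem:exchange} at $v_1,\dots,v_k$ in turn, each time with tolerance $\epsilon/k$. This produces measures
\[
Q_i=Q_{i-1}|_{A_{h_i}}+t_i\delta_{v_i},\qquad v_i\in A_{h_i},
\]
with $U(Q_k)\ge U(Q)-3\epsilon$ and $V(Q_k)\le V(Q)$. Unrolling the recursion gives
\[
Q_k=Q_0|_{A_{h_1}\cap\dots\cap A_{h_k}}+\sum_{i<k}t_i\,\delta_{v_i}|_{A_{h_{i+1}}\cap\dots\cap A_{h_k}}+t_k\delta_v.
\]
Since $v_j\in A_{h_j}$, the set $A_{h_j}$ is disjoint from $N(v_j)$. The first term therefore vanishes, because $Q_0$ is concentrated on $\bigcup_jN(v_j)$. Each term of the sum also vanishes, because $v_i\in N(v_j)$ for some $j>i$. Hence $Q_k=t_k\delta_v$ and $t_k=U(Q_k)$, so
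\[
V(Q)\ge V(Q_k)=t_kV(\delta_v)\ge\big(U(Q)-3\epsilon\big)V(\delta_v).
\]
Let $\epsilon\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The implications (d)$\Rightarrow$(a)$\Rightarrow$(b) are immediate.

\emph{(b)$\Rightarrow$(c).} For classifiable $z\in S\times\sY$, we have $U(\delta_z)=1$ and $V(\delta_z)=1-\phi(M(z))>0$. Lemma~\ref{lem:sweep} gives $V(\delta_z)\ge V(\delta_v)$ for any two such examples $z$ and $v$. These numbers thus have a common value $c>0$, and $\Gamma_f\le c$ on $S\times\sY$ for every $f\in\sH$.

Let $Q$ be separable and put $\mu=\mu_\sH(Q)$. Since $U(Q)=1$, Lemma~\ref{lem:sweep} gives $V(Q)=c$. If $t\ge0$ and $\phi(t)>1-c$, then for every $f\in\sH$,
\[
c-\int\Gamma_f\,dQ\ge\big(\phi(t)-1+c\big)\,Q(m_f\le t).
\]
The left side has infimum $0$ over $\sH$, so $t\le\mu$. If $\mu<\infty$, it follows that $\phi(t)\le1-c$ for all $t>\mu$, and continuity gives $\phi(\mu)\le1-c$. If $\mu=\infty$, the same inequality holds because $\phi(\infty)\le\phi(M(z))=1-c$. In particular, $\mu>0$.

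For the reverse inequality, let $0\le t<\mu$. There are $f\in\sH$ and $z\in S\times\sY$ with $m_f(z)>t$. This $z$ is classifiable, so $\phi(t)\ge\phi(M(z))=1-c$. Letting $t\uparrow\mu$ gives $\phi(\mu)\ge1-c$.

\emph{(c)$\Rightarrow$(d).} This step does not use linkedness. Applying (c) to point masses gives
\begin{equation}\label{eq:dom}
\Gamma_f\le c\,\mathds{1}_{A_f}\quad\text{on }S\times\sY,\qquad\text{for all }f\in\sH.
\end{equation}
Let $Q$ be separable. Then $\mu_\sH(Q)>0$, because $c>0$. For $0\le t<\mu_\sH(Q)$, the inequality $\int\Gamma_f\,dQ\ge(1-\phi(t))\,Q(m_f>t)$ gives $V(Q)\ge1-\phi(t)$. Letting $t\uparrow\mu_\sH(Q)$ yields $V(Q)\ge c$.

Now let $P$ be any distribution on $S\times\sY$. If $h\in\sH$ and $P(A_h)>0$, then $P|_{A_h}/P(A_h)$ is separable, so $V(P)\ge V(P|_{A_h})\ge c\,P(A_h)$. Taking the supremum over $h$ and using \eqref{eq:dom}, we obtain $V(P)=c\,U(P)$. A second use of \eqref{eq:dom} gives
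\[
\cR_{\tphi}(f)-\cR^*_{\tphi,\sH}=V(P)-\int\Gamma_f\,dP\ge c\big(U(P)-P(A_f)\big)=c\big(\cR_{\ell_\gamma}(f)-\cR^*_{\ell_\gamma,\sH}\big).
\]

\emph{Sharpness.} Let $\bx\in S$ be distinguishing. Take $P=\delta_{(\bx,+1)}$ and $f\in\sH$ with $m_f(\bx,-1)>0$. The excess adversarial risk of $f$ is $1$, and its excess surrogate risk is $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cal}]
If $\bx$ has no classifiable label, every hypothesis has inner $\ell_\gamma$-risk $1$, and calibration at $\bx$ is trivial. Otherwise $\{\bx\}$ is linked. Since $(\bx,+1)$ and $(\bx,-1)$ conflict, the separable distributions on $\{\bx\}\times\sY$ are the point masses at classifiable examples. Each of them has $\phi(\mu_\sH(\delta_z))=\phi(M(z))<1$. Condition (c) of Theorem~\ref{thm:main} is therefore automatic if one label is classifiable, and it is the stated equality if both are.
\end{proof}

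\subsection{Proof of Theorem~\ref{thm:convex}}\label{app:convex}

\begin{proof}
If $0<\rho\le\mu_*$, then $\phi_\rho(\mu_\sH(Q))=0$ for all separable $Q$. The implication (c)$\Rightarrow$(d) of Theorem~\ref{thm:main} then gives \eqref{eq:bound} with $c=1$. This proves (b)$\Rightarrow$(c) and the last assertion. The implication (c)$\Rightarrow$(a) is immediate. We now assume (a) and prove (b).

\emph{Step 1: a uniform gain.} Put $\Gamma_f=\phi(0)-\tphi(f,\cdot)$, which is continuous on the compact set $S\times\sY$. The function $V(P)=\sup_{f\in\sH}\int\Gamma_f\,dP$ is then lower semicontinuous on the weakly compact set of distributions on $S\times\sY$.

Let $P$ be such a distribution and let $z$ be in its support. Some $A_f$ contains $z$, and $A_f$ is open because $f$ is continuous. Hence $P(A_f)>0$, and $\cR^*_{\ell_\gamma,\sH}<1=\cR_{\ell_\gamma}(0)$. By consistency, the zero function does not minimize the surrogate risk, that is, $V(P)>0$. Compactness gives $\kappa=\min_PV(P)>0$. Since $\Gamma_f\le\phi(0)$, we also have $\kappa\le\phi(0)$.

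\emph{Step 2: a weak margin guarantee.} Choose $\tau>0$ such that $\phi\ge\phi(0)-\kappa/4$ on $[0,\tau]$, and put $\theta=\kappa/(2\phi(0))$. The infimum defining $m_f(z)$ is attained, so $\tphi(f,z)\ge\phi(m_f(z))$. Therefore
\[
\int\Gamma_f\,dP\le\frac\kappa4+\phi(0)\big[P(m_f>\tau)+P(m_f\le0)\big].
\]
Let $P$ be separable. Along a minimizing sequence for $\tphi$, the left side tends to $V(P)\ge\kappa$, and $P(m_f\le0)$ tends to $0$ by consistency. Thus, for every $\epsilon>0$, there is $f\in\sH$ with
\begin{equation}\label{eq:weaklearner}
P(m_f>\tau)\ge\theta\qquad\text{and}\qquad P(m_f\le0)\le\epsilon.
\end{equation}

\emph{Step 3: boosting.} Fix a separable $Q$ and an integer $K\ge1$. We choose $f_1,\dots,f_K$ in turn, and write $J_k(z)=\#\{j\le k:m_{f_j}(z)>\tau\}$, with $J_0=0$. Let $Q_k$ be the distribution whose density with respect to $Q$ is proportional to $2^{-J_{k-1}}$. It is separable, and its density is at least $2^{-K}$. Choose $f_k$ by \eqref{eq:weaklearner} with $P=Q_k$ and $\epsilon=2^{-K}K^{-2}$. Then $Q(m_{f_k}\le0)\le K^{-2}$, and
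\[
\int2^{-J_k}\,dQ=\Big(1-\tfrac12Q_k(m_{f_k}>\tau)\Big)\int2^{-J_{k-1}}\,dQ\le e^{-\theta/2}\int2^{-J_{k-1}}\,dQ.
\]
Markov's inequality gives $Q(J_K\le\theta K/2)\le(2/e)^{\theta K/2}$.

The average $\bar f=K^{-1}\sum_kf_k$ belongs to $\sH$ and satisfies $m_{\bar f}\ge K^{-1}\sum_km_{f_k}$. If all the margins $m_{f_k}(z)$ are positive and $J_K(z)>\theta K/2$, then $m_{\bar f}(z)>\tau\theta/2$. Hence
\[
Q\big(m_{\bar f}\le\tau\theta/2\big)\le\frac1K+\Big(\frac2e\Big)^{\theta K/2}.
\]
Letting $K\to\infty$ gives $\mu_\sH(Q)\ge\tau\theta/2$. Neither $\tau$ nor $\theta$ depends on $Q$, so $\mu_*>0$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:equi} and Proposition~\ref{prop:counter}}\label{app:equi}

\begin{proof}[Proof of Theorem~\ref{thm:equi}]
Let $D$ be the set of $\bx\in S$ such that some $A_h$, with $h\in\sH$, contains both $(\bx_+,+1)$ and $(\bx,-1)$. It is open in $S$, contains $\bx_-$, and does not contain $\bx_+$. Since $S$ is connected, $D$ is not closed in $S$. Choose $\bx_n\in D$ converging to some $\bx\in S\setminus D$, and put
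\[
P_n=\tfrac13\delta_{(\bx_+,+1)}+\tfrac23\delta_{(\bx_n,-1)},\qquad
P=\tfrac13\delta_{(\bx_+,+1)}+\tfrac23\delta_{(\bx,-1)}.
\]
Suppose that $\ell$ is equicontinuous on $\sH$ and consistent on $S$. Each $P_n$ is separable. There is therefore an $f_n\in\sH$ whose excess $\ell$-risk under $P_n$ is at most $1/n$ and whose adversarial risk under $P_n$ is below $1/3$. In particular, $(\bx_+,+1)\in A_{f_n}$.

By equicontinuity, the $\ell$-risk under $P_n$ converges to the $\ell$-risk under $P$ uniformly on $\sH$. Thus $(f_n)$ is minimizing for $\ell$ under $P$. Since $\bx\notin D$, each $f_n$ errs at $(\bx,-1)$ and has adversarial risk $2/3$ under $P$. But $(\bx,-1)$ is classifiable, so the minimal adversarial risk is at most $1/3$. This contradicts consistency.

The three listed hypothesis sets are uniformly bounded and uniformly Lipschitz on the ball of radius $1+\gamma$, so $\phi$ and $\tphi$ are equicontinuous on them. Fix a unit vector $\bw$ and let $\bx_\pm=\pm\bw$. For $\Hlin$ and $\HNN$, take $S=\{\bx:\gamma<\|\bx\|\le1\}$ and let $f$ be a positive multiple of $\bx\mapsto\bw\cdot\bx$. Such a multiple lies in $\HNN$ because $t=(t)_+-(-t)_+$. For $\Hrelu$, take $S=\sX$ and $f(\bx)=(\bw\cdot\bx)_+-\min\{G,(1-\gamma)/2\}$.
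\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
For $0<\epsilon<1-\gamma$, give the points
\[
\bx_1=(\gamma+\epsilon,\,0),\qquad\bx_2=\big(\gamma+\epsilon,\,\sqrt{1-(\gamma+\epsilon)^2}\big)
\]
masses $1-p$ and $p$, both with label $+1$. The hypothesis $f^*$ with weight vector $(1,0)$ has value $\gamma+\epsilon>\rho$ and robust margin $\epsilon$ at both points. Hence $\cR_{\ell_\gamma}(f^*)=\cR_{\phi_\rho}(f^*)=0$.

If a unit vector $\bw$ robustly classifies $\bx_1$, then $w_1>\gamma/(\gamma+\epsilon)$, so $|w_2|\le s_\epsilon:=\sqrt{1-\gamma^2/(\gamma+\epsilon)^2}$. Both of its robust margins are then at most $\epsilon+s_\epsilon$. Its $\tphi_\rho$-risk is at least $1-(\epsilon+s_\epsilon)/\rho$, which tends to $1$ as $\epsilon\to0$.

The unit vector $\bw=\bx_2$ has $\tphi_\rho$-risk at most $1-p\,(1-\phi_\rho(1-\gamma))$, which is below $1$ and independent of $\epsilon$. For small enough $\epsilon$, every minimizing sequence therefore eventually errs at $\bx_1$, which has mass $1-p$.
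\end{proof}

\end{document}
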